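\documentclass[a4paper,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\cI{\mathcal I}
\def\cP{\mathcal P}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\wh{\widehat}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of the universal coding theorem for\\
memoryless sources with complementary delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In complementary delivery, one codeword must allow the holder of either of two
sequences to recover the other. For memoryless sources on finite alphabets,
Kimura, Uyematsu and Kuzuoka constructed universal fixed-length lossless codes
with the optimal error exponent. We give a short, self-contained proof of their
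direct and converse bounds, for every block length and rate and with no loss in
the constants. The code is a single table, filled greedily in order of empirical
conditional entropy. No type is transmitted and no theorem of graph theory is
used. The same table gives their direct theorem on the overflow probability of
variable-length codes.
\end{abstract}

%%%%%%%%
\section{Introduction}

Source coding with side information at the decoder goes back to Slepian and Wolf
\cite{SW}, and universal codes for source networks go back to Csisz\'ar and
K\"orner \cite{CK80}. In the complementary delivery system, an encoder observes
two correlated sequences and broadcasts one codeword to two decoders. Each decoder
knows one sequence and wants the other. For a memoryless source $(X,Y)$ on finite
alphabets, the least achievable rate is $\max\{H(X|Y),H(Y|X)\}$ \cite{CK80,WWW}.
The main theorem of Kimura, Uyematsu and Kuzuoka \cite{KUK} says that, at every
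rate, a code designed without knowledge of the source attains the optimal error
exponent. Their proof builds a table for each joint type, fills it by K\"onig's
edge-coloring theorem, and sends the type followed by an entry of its table.

We prove the same theorem from one rule: \emph{go through all sequence pairs in
order of the larger of their two empirical conditional entropies, and give each
pair the least number not yet used in its row or column}. The number is the
codeword. A single count bounds its size, and the direct theorem follows at once.

Two observations make this possible. First, the rate bound of \cite{KUK} allows
for at least twice as many joint types as exist. This pays for the factor of two
that a greedy filling may lose, so an optimal coloring is unnecessary. Second,
putting all types in the same table costs no more than this allowance, so the
decoders need not be told the type.

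The ingredients are classical. The greedy rule is the one used by Bennett, G\'acs,
Li, Vit\'anyi and Zurek \cite[Theorem~3.3]{BGLVZ} for the analogous problem in
Kolmogorov complexity. For a single source, sorting sequences by an empirical
measure of complexity is familiar from universal guessing \cite{AM} and from the
type size code \cite{KS}. The estimates on types are standard \cite{CKbook}, and
we prove each one where it is used. Our contribution is the shorter route to the
full theorem of \cite{KUK}.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:previous} states the
problem and reviews the known proofs. The code is built in
Section~\ref{sec:construct}, and the main theorem is proved in
Section~\ref{sec:theorem}. Section~\ref{sec:variable} adds the variable-length
version, and Section~\ref{sec:conclude} closes the paper.

%%%%%%%%
\section{Preliminaries}
\label{sec:pre}

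\subsection{Basic definitions}

The alphabets $\cX$ and $\cY$ are finite, $d=|\cX\times\cY|$, and
$\cI_M=\{1,\dots,M\}$. Both $\exp$ and $\log$ have base 2. A \emph{source} is an
i.i.d.\ sequence of pairs with an arbitrary distribution $P$ on $\cX\times\cY$. We
write $P^n$ for the $n$-fold product of $P$, and likewise for stochastic matrices.
Divergence is denoted by $D(\cdot\|\cdot)$. A minimum or infimum over the empty
set is $\infty$, $\exp(-\infty)=0$, and $-\log 0=\infty$.

For each distribution $Q$ on $\cX\times\cY$, with marginals $Q_X$ and $Q_Y$, fix
stochastic matrices $V:\cX\to\cY$ and $W:\cY\to\cX$ such that $Q=Q_XV=Q_YW$. The
\emph{score} of $Q$ is the larger of its two conditional entropies,
\[
  h(Q)=\max\{H(V|Q_X),\,H(W|Q_Y)\}.
\]
It equals $H(Q)-\min\{H(Q_X),H(Q_Y)\}$, so it is continuous in $Q$.

\subsection{Types of sequences}

The \emph{type} of a pair $(\x,\y)\in\cX^n\times\cY^n$ is the empirical
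distribution of $(x_1,y_1),\dots,(x_n,y_n)$, and $h(\x,\y)$ denotes the score of
that type. Let $\cP_n$ be the set of types, and let $T_Q$ be the set of pairs of
type $Q$. A type is determined by $d-1$ of its entries, each of which has $n+1$
possible values. Hence, for $n\ge1$,
\begin{equation}
  2|\cP_n|\le 2(n+1)^{d-1}\le(n+1)^d. \label{eq:count}
\end{equation}
If $(\x,\y)\in T_Q$, collecting equal factors in each product gives
\begin{gather}
  V^n(\y|\x)=\exp\{-nH(V|Q_X)\},\quad
  W^n(\x|\y)=\exp\{-nH(W|Q_Y)\}, \label{eq:cond}\\
  P^n(\x,\y)=Q^n(\x,\y)\exp\{-nD(Q\|P)\}. \label{eq:tilt}
\end{gather}
Finally, put
\[
  E_n(R)=\min_{Q\in\cP_n:\,h(Q)>R}D(Q\|P),\qquad
  \epsilon_n=\frac{d\log(n+1)+1}{n}.
\]
The minimum is over the set called $\overline{\mathcal S}_n(R)$ in \cite{KUK}.

%%%%%%%%
\section{Previous results}
\label{sec:previous}

\begin{definition}[Fixed-to-fixed complementary delivery (FF-CD) code \cite{KUK}]
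An FF-CD code of length $n$ and size $M_n$ consists of an encoder and two
decoders,
\[
  \varphi^n:\cX^n\times\cY^n\to\cI_{M_n},\quad
  \wh\varphi^n_{(1)}:\cI_{M_n}\times\cY^n\to\cX^n,\quad
  \wh\varphi^n_{(2)}:\cI_{M_n}\times\cX^n\to\cY^n.
\]
For $(X^n,Y^n)$ distributed as $P^n$, its error probabilities are
\begin{align*}
  e_n^{(X)}&=\Pr\{\wh\varphi^n_{(1)}(\varphi^n(X^n,Y^n),Y^n)\ne X^n\},\\
  e_n^{(Y)}&=\Pr\{\wh\varphi^n_{(2)}(\varphi^n(X^n,Y^n),X^n)\ne Y^n\}.
\end{align*}
The code is \emph{universal} if the three maps do not depend on $P$.
\end{definition}

The main theorem of \cite{KUK} consists of a direct bound, a converse bound and
the resulting error exponent (Theorem~2, Theorem~3 and Corollary~1 there). We know
of three earlier approaches to the direct bound. None of their results is used
below.

\begin{itemize}
\item The original proof \cite{KUK} shows that the table of each type has a
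constant number of marked cells in each row and in each column. It then turns the
table into a bipartite graph and applies K\"onig's theorem.

\item Kimura, Uyematsu, Kuzuoka and Watanabe \cite{KUKW} allow any number of
decoders. They form a graph for each type, determine its cliques and degrees,
apply Brooks' theorem, and again send the type first. This is the closest proof to
ours, since it also accepts a coloring that need not be optimal. For two decoders,
the bound on $M_n$ in their Theorem~3 is twice that of \cite{KUK}.

\item Kuzuoka, Kimura and Uyematsu \cite{KKU} send the sum of two Slepian--Wolf
codewords. This reduction is very short, but the error bound rests on Csisz\'ar's
theorem on universal linear codes \cite{Cs}. It is shown to match the converse
only up to a critical rate that depends on the source.
\end{itemize}

The greedy argument of \cite{BGLVZ}, of which \cite[Theorem~1]{Bau} gives a
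concise version, bounds the length of a program that converts each of two strings
into the other. Those results do not address error exponents.

%%%%%%%%
\section{Code construction}
\label{sec:construct}

Fix $n\ge1$. Regard $\cX^n\times\cY^n$ as a table with rows $\x$ and columns $\y$.

\medskip\noindent
[Labeling] Visit the cells in nondecreasing order of $h(\x,\y)$, breaking ties
lexicographically. Give each cell the least positive integer $c(\x,\y)$ that has
not yet been used in its row or column.

\medskip\noindent
[Encoding] Given $R>0$, let $M_n=\lfloor(n+1)^d\exp(nR)\rfloor$ and send
$\min\{c(\x,\y),M_n\}$.

\medskip\noindent
[Decoding] The first decoder looks for the received number in column $\y$ and
outputs its row. The second looks for it in row $\x$ and outputs its column. If
the number is absent, the decoder outputs a fixed sequence.

\medskip
No label is repeated in a row or column, so both decoders are correct whenever
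$c(\x,\y)\le M_n$. The labels depend on neither $P$ nor $R$.
Figure~\ref{fig:table} shows a small case.

\begin{figure}[ht]
\[
\begin{array}{c|cccc}
   & 00 & 01 & 10 & 11\\ \hline
00 & \mathbf{1} & 3 & 4 & \mathbf{2}\\
01 & 3 & \mathbf{1} & \mathbf{2} & 4\\
10 & 4 & \mathbf{2} & \mathbf{1} & 3\\
11 & \mathbf{2} & 4 & 3 & \mathbf{1}
\end{array}
\]
\caption{Labels for binary alphabets and $n=2$. The bold cells have score 0 and
are visited first. The others have score 1.}
\label{fig:table}
\end{figure}

Our only lemma says that a cell with a small score has a small label.

\begin{lemma}\label{lem:label}
If $h(\x,\y)\le R$, then
\[
  c(\x,\y)\le\sum_{Q\in\cP_n:\,h(Q)\le R}2\lfloor\exp\{nh(Q)\}\rfloor
  \le(n+1)^d\exp(nR).
\]
\end{lemma}

\begin{proof}
Once $(\x,\y)$ has been visited, each of the labels $1,\dots,c(\x,\y)$ appears in
row $\x$ or column $\y$, on a cell of score at most $R$. We count such cells. By
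\eqref{eq:cond}, a cell of type $Q$ in row $\x$ has probability at least
$\exp\{-nh(Q)\}$ under $V^n(\cdot|\x)$, so there are at most
$\lfloor\exp\{nh(Q)\}\rfloor$ of them. The same holds in column $\y$, using
$W^n(\cdot|\y)$. Summing over $Q$ gives the first inequality, and
\eqref{eq:count} gives the second.
\end{proof}

%%%%%%%%
\section{Coding theorems}
\label{sec:theorem}

We begin with the direct bound. In \cite[Theorem~2]{KUK} the same statement has an
extra factor 2 in the bound on the error.

\begin{theorem}\label{thm:direct}
For every $R>0$ and $n\ge1$, the universal FF-CD code of
Section~\ref{sec:construct} satisfies, for every memoryless source $P$ on
$\cX\times\cY$,
\[
  \frac1n\log M_n\le R+\frac dn\log(n+1),\qquad
  e_n^{(X)}+e_n^{(Y)}\le(n+1)^d\exp\{-nE_n(R)\}.
\]
\end{theorem}

\begin{proof}
The rate bound holds by the choice of $M_n$. By Lemma~\ref{lem:label}, every pair
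of score at most $R$ has label at most $M_n$ and is decoded correctly. So, by
\eqref{eq:tilt}, each of the two error probabilities is at most
\begin{align}
  \Pr\{h(X^n,Y^n)>R\}
  &=\sum_{Q\in\cP_n:\,h(Q)>R}Q^n(T_Q)\exp\{-nD(Q\|P)\}\notag\\
  &\le|\cP_n|\exp\{-nE_n(R)\}. \label{eq:tail}
\end{align}
Add the two bounds and use \eqref{eq:count}.
\end{proof}

Next comes the converse, which appears in \cite[Theorem~3]{KUK} with an extra
factor $1/2$. As there, the point is that a decoder with given side information
has at most $M_n$ possible outputs. Measuring these outputs by $Q^n$ avoids the
lower bound on the sizes of $V$-shells used in \cite{KUK}.

\begin{theorem}\label{thm:converse}
For every $n\ge1$ and every memoryless source $P$ on $\cX\times\cY$, every FF-CD
code of rate $R=\frac1n\log M_n$ satisfies
\[
  e_n^{(X)}+e_n^{(Y)}\ge(n+1)^{-d}\exp\{-nE_n(R+\epsilon_n)\}.
\]
\end{theorem}

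\begin{proof}
We may assume $E_n(R+\epsilon_n)<\infty$. Let $Q$ attain this minimum. By symmetry,
assume $H(W|Q_Y)>R+\epsilon_n$. Let $C$ be the set of pairs in $T_Q$ on which the
first decoder is correct. Each column contains at most $M_n$ cells of $C$, so
\eqref{eq:cond} gives
\[
  Q^n(C)\le\sum_{\y}Q_Y^n(\y)\,M_n\exp\{-nH(W|Q_Y)\}
  \le\exp(-n\epsilon_n)\le(n+1)^{-d}.
\]
On the other hand, $Q$ is a most probable type under $Q^n$. Indeed, for
$Q'\in\cP_n$, put $k_z=nQ(z)$ and $j_z=nQ'(z)$. Then, with $0^0=1$,
\[
  Q^n(T_{Q'})=\frac{n!}{n^n}\prod_{z\in\cX\times\cY}\frac{k_z^{j_z}}{j_z!},
\]
and $k^j/j!=\prod_{i=1}^j(k/i)$ attains its maximum over $j$ at $j=k$. Thus
$Q^n(T_Q)\ge1/|\cP_n|\ge2(n+1)^{-d}$ by \eqref{eq:count}, and so
$Q^n(T_Q\setminus C)\ge(n+1)^{-d}$. By \eqref{eq:tilt},
\[
  e_n^{(X)}\ge P^n(T_Q\setminus C)\ge(n+1)^{-d}\exp\{-nD(Q\|P)\}.\qedhere
\]
\end{proof}

The two bounds determine the exponent, as in \cite[Corollary~1]{KUK}. Define
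\[
  E(R)=\inf\{D(Q\|P):h(Q)>R\},
\]
where $Q$ now ranges over all distributions on $\cX\times\cY$. This quantity is
written as a minimum in \cite{KUK}, but it need not be attained, because the
constraint is strict.

\begin{corollary}\label{cor:exponent}
Let $R>0$. The universal codes of Section~\ref{sec:construct} satisfy
$\limsup_n\frac1n\log M_n\le R$ and, for every memoryless source $P$ on
$\cX\times\cY$,
\[
  \lim_{n\to\infty}-\frac1n\log\bigl(e_n^{(X)}+e_n^{(Y)}\bigr)=E(R).
\]
For any sequence of FF-CD codes with $\limsup_n\frac1n\log M_n\le R$, universal or
not, the corresponding upper limit is at most $E(R)$.
\end{corollary}

\begin{proof}
Since $E_n(R)\ge E(R)$, Theorem~\ref{thm:direct} gives the rate bound and shows
that the lower limit for our codes is at least $E(R)$. It remains to prove the
last assertion, for which we may assume $E(R)<\infty$.

Take any $Q$ with $h(Q)>R$ and $D(Q\|P)<\infty$. Round all but one of its positive
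entries down to multiples of $1/n$, and give the remaining mass to the last one.
This produces types $Q_n\to Q$ supported within the support of $Q$. By continuity,
$D(Q_n\|P)\to D(Q\|P)$, and $h(Q_n)>\frac1n\log M_n+\epsilon_n$ for large $n$.
Theorem~\ref{thm:converse} therefore bounds the upper limit by $D(Q\|P)$. Take the
infimum over $Q$.
\end{proof}

%%%%%%%%
\section{Variable-length coding}
\label{sec:variable}

The proof of the main theorem is complete. We now show that the same labels also
give \cite[Theorem~7]{KUK}.

\subsection{Formulation}

In a fixed-to-variable complementary delivery (FV-CD) code, $\cI_{M_n}$ is replaced
by a prefix-free set of binary words, and both error probabilities must be zero.
The length of a word is denoted by $l(\cdot)$. We use Kraft's theorem
\cite[Section~5.2]{CT}: positive integers $l_1,\dots,l_m$ with
$\sum_i2^{-l_i}\le1$ are the lengths of the words of some prefix-free set.

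\subsection{Code construction}

For each $Q\in\cP_n$, take $2\lfloor\exp\{nh(Q)\}\rfloor$ copies of the integer
$\lceil nh(Q)+d\log(n+1)\rceil$. The Kraft sum of all these integers is at most
$2|\cP_n|(n+1)^{-d}\le1$. Choose a prefix-free set with these lengths, and list its
words from shortest to longest. The encoder sends the $c(\x,\y)$-th word, which
exists by Lemma~\ref{lem:label}. The decoders read off the label and proceed as in
Section~\ref{sec:construct}, so they never err.

\subsection{Coding theorem}

\begin{theorem}\label{thm:variable}
For every $n\ge1$ and every pair $(\x,\y)$, this universal FV-CD code satisfies
$l(\varphi^n(\x,\y))\le n(h(\x,\y)+\epsilon_n)$. Consequently, for every $R>0$ and
every memoryless source $P$ on $\cX\times\cY$,
\begin{gather*}
  \Pr\{l(\varphi^n(X^n,Y^n))>n(R+\epsilon_n)\}\le(n+1)^d\exp\{-nE_n(R)\},\\
  \limsup_{n\to\infty}\frac1n\,l(\varphi^n(X^n,Y^n))
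  \le\max\{H(X|Y),H(Y|X)\}\quad\text{a.s.}
\end{gather*}
\end{theorem}

\begin{proof}
Let $t=h(\x,\y)$. By the first inequality of Lemma~\ref{lem:label}, the types of
score at most $t$ supply at least $c(\x,\y)$ words. Each of these has length at
most $n(t+\epsilon_n)$, and hence so does the $c(\x,\y)$-th shortest word. The
overflow bound now follows from \eqref{eq:tail} and \eqref{eq:count}. Finally, the
type of $(X^n,Y^n)$ tends to $P$ almost surely by the strong law of large numbers,
and $h$ is continuous.
\end{proof}

%%%%%%%%
\section{Concluding remarks}
\label{sec:conclude}

For memoryless sources on finite alphabets, one greedy labeling attains the optimal
error exponent of lossless complementary delivery at every positive rate. The count
in Lemma~\ref{lem:label} replaces the separate tables or graphs of
\cite{KUK,KUKW}, their structural lemmas, the coloring theorems and the two-part
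codewords. The simplification is in the proof and not in the running time: like
those of \cite{KUK}, our table has size exponential in $n$. We have not revisited
the supplementary results of \cite{KUK} on correct decoding, underflow and
variable-length converses.

\end{document}
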